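\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Order-Optimal Routing Delay above Half Capacity in ICMNs with Poisson Meeting Process and Arbitrary Permutation Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An intermittently connected mobile network (ICMN) with $n$ nodes, pairwise Poisson meetings of rate $\beta$ and permutation traffic is known to have throughput capacity $n\beta/4$. At load $\rho$, the available upper and lower bounds on its minimum mean delay differ by a factor of order $1/(1-\rho)$. This paper closes the gap for every $\rho\in[1/2,1)$, every $n\ge3$ and every traffic permutation. We allow all causal routing algorithms without coding, including centralized, multi-hop and multi-copy ones, and prove that the minimum delay is, up to absolute constant factors,
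\[
\frac1\beta\left(\log\frac1{1-\rho}+\frac{\kappa^2+1/n}{1-\rho}\right).
\]
Here $\kappa$ is the average of $\lcm(a_i,a_k)^{-1/2}$ over all pairs of nodes, and $a_i$ is the length of the cycle of the permutation through node $i$. The delay thus depends on the cycle structure of the traffic, although the capacity does not. The bound is attained by a centralized two-hop algorithm without replication. For a random permutation we show that $\kappa^2=O(1/n)$ with high probability, so that near capacity the previously known delay is reduced by a factor of order $n$. We also obtain two-sided bounds on the throughput capacity under a large mean delay constraint.

\medskip
\noindent\textbf{Keywords:} Intermittently Connected Mobile Network (ICMN); Throughput Capacity; Delay-Throughput Tradeoff; Heavy Traffic; Poisson Process
\end{abstract}

\section{Introduction}\label{sec:intro}

In an intermittently connected mobile network (ICMN), a packet advances only when the node that carries it happens to meet another node. A standard model of such networks, due to Groenevelt et al.~\cite{Groenevelt}, lets every pair of nodes meet according to an independent Poisson process of rate $\beta$. Two basic questions about this model are how much traffic it can carry and how long the packets must then wait.

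Chen, Shen, Zhu and Jiang~\cite{Chen} answered the first question for permutation traffic. Adapting the method of Neely and Modiano~\cite{Neely}, they proved that the per-flow throughput capacity is $\mu=n\beta/4$. On the second question, their results place the minimum mean end-to-end delay $D^*$ at arrival rate $\lambda=\rho\mu$ in the range
\begin{equation}\label{eqn:old}
\frac{(1-\log2)\lambda}{2(n-1)\beta^2}\le D^*\le\frac{n-1}{\mu-\lambda}.
\end{equation}

These bounds leave the cost of operating near capacity undetermined. First, the left side of~\eqref{eqn:old} is of order $\rho/\beta$ and stays bounded as $\rho\to1$, whereas the right side is of order $1/(\beta(1-\rho))$. Second, neither side involves the assignment of destinations to sources, so it is not clear whether this assignment matters.

In this paper we determine the order of $D^*$ at all loads $\rho\in[1/2,1)$, with constants that depend on no parameter of the network. The minimum is taken over causal routing algorithms that may use global information, any number of hops and packet replication, but no coding. Our contributions, all in this setting, are the following.

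\begin{itemize}
\item For every traffic permutation, we prove a lower bound of order $\beta^{-1}\bigl(\log\frac1{1-\rho}+\frac{\kappa^2+1/n}{1-\rho}\bigr)$, where $\kappa$ is an explicit function of the cycle lengths of the permutation.
\item We construct a centralized two-hop, single-copy algorithm whose delay has the same order.
\item We refine the capacity formula $\mu=n\beta/4$ by bounding, from both sides, the throughput that is lost under a sufficiently large constraint on the mean delay.
\item We evaluate the result for several traffic patterns. For randomly matched sources and destinations, which is the traffic model of~\cite{Chen}, the minimum delay is of order $\beta^{-1}\bigl(\log\frac1{1-\rho}+\frac1{n(1-\rho)}\bigr)$ with high probability. At $\rho=1-1/n$ this is $(\log n)/\beta$, while~\eqref{eqn:old} gives only the range from $1/\beta$ to $n/\beta$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the theorems, their proofs and the case studies. Section~\ref{sec:discussion} compares the results with~\eqref{eqn:old}, and Section~\ref{sec:conclusion} concludes.

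\section{Related Works}\label{sec:related}

Grossglauser and Tse~\cite{GT} showed that two-hop relaying lets a mobile network sustain a per-flow throughput that does not vanish with $n$. The accompanying delay has been studied mostly through scaling laws in $n$, for instance under random walk mobility~\cite{Gamal} and i.i.d.\ mobility~\cite{Lin}, and with coding~\cite{Ying,Kong}. These laws specify the throughput at best up to a constant factor, so they do not describe the approach to capacity.

Exact capacities are known for cell-partitioned networks~\cite{Neely,Urgaonkar} and for Poisson meetings~\cite{Chen}. The delay lower bounds of~\cite{Neely,Chen} count the copies of a packet, and they remain bounded as the load tends to one. Adaptive replication~\cite{BWAR} preserves throughput optimality and improves the delay mainly at low load. To our knowledge, \eqref{eqn:old} has remained the best pair of bounds near capacity for the present model. Our proof of necessity starts from the copy counting and hop counting of~\cite{Neely,Chen}.

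We also draw on three ideas from other areas. The first comes from push-pull queueing networks. Nazarathy, Rojas-Nandayapa and Salisbury~\cite{NRS} used an alternating sum of queue lengths to prove that a critical push-pull ring with an even number of servers cannot be stabilized without idling. We show that the links of an ICMN form such rings, and we use a quantitative form of their argument. The second is to treat time as a spatial coordinate and apply the matching theorem of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}. Kanoria~\cite{Kanoria} obtained in this way a logarithmic lower bound for dynamic matching on a line, and has recently given a near-clairvoyant online policy for that problem~\cite{Kanoria2}. The third is to balance sibling intervals at all dyadic scales, as in~\cite{Kanoria} and in the graphical allocation strategy of Bansal and Feldheim~\cite{BF}. We need a version with a hard bound on every flow and a logarithmic mean residual, and prove it in Lemma~\ref{lem:balance}. Shor's matching theorem (see~\cite{Talagrand}) is a static result with a similar combination of a hard and an average constraint. Of these results, only that of~\cite{AKT} is used without proof.

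\section{System Models and Definitions}\label{sec:model}

We use the model of~\cite{Chen} and make the class of algorithms explicit.

\subsection{Network Model}

There are $n\ge3$ nodes with unlimited buffers, which are empty at time $0$. When two nodes meet, a fair coin selects one of them, and that node may send one packet to the other. There is no interference. A \emph{routing algorithm} decides which packet, if any, is sent, and whether the sender keeps a copy. Packets are neither split nor coded. The algorithm is \emph{causal}: a decision may depend on the network parameters, on the history of the whole network up to the present, and on independent randomness.

\subsection{Mobility Model}

The meetings of the $\binom n2$ node pairs form independent Poisson processes of rate $\beta$. An ordered pair $e=(i,k)$ of distinct nodes is a \emph{link}, and a meeting of $i$ and $k$ at which $i$ is selected is an \emph{opportunity} on $e$. The counting processes $N_e(t)$ of the opportunities are independent Poisson processes of rate $\beta/2$.

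\subsection{Traffic Model}

Let $\varphi$ be a permutation of the nodes without fixed points. Packets of flow $i$ arrive at node $i$ and are destined for $\varphi(i)$. The arrival processes $A_i(t)$ are Poisson with rate $\lambda$, independent of each other and of the meetings. With $a_i$ the length of the cycle of $\varphi$ that contains $i$, we put
\begin{equation}\label{eqn:kappa}
\kappa=\frac1{n^2}\sum_{i=1}^n\sum_{k=1}^n\frac1{\sqrt{\lcm(a_i,a_k)}},\qquad \omega=\kappa^2+\frac1n .
\end{equation}
Since $2\le a_i\le n$, we have $1/n\le\kappa\le1/\sqrt2$ and $\omega\le1$.

\subsection{Performance Metrics}

\textbf{Load}: With $\mu=n\beta/4$ the throughput capacity found in~\cite{Chen}, the load is $\rho=\lambda/\mu$. We write $\epsilon=1-\rho$ and $\Lambda=\log(1/\epsilon)$.

\textbf{End-to-end delay}: The backlog $B(t)$ is the number of distinct packets that have arrived but have not reached their destination by time $t$. Following Little's law, we define the mean end-to-end delay of an algorithm as
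\[
D=\frac{\bar B}{n\lambda},\qquad \bar B=\limsup_{T\to\infty}\frac1T\int_0^T\E B(t)\,dt .
\]
It includes the wait at the source. The \emph{minimum delay} $D^*$ is the infimum of $D$ over all routing algorithms.

\textbf{Delay-constrained capacity}: For $q>0$, we let $\mu_q$ be the supremum of the rates $\lambda<\mu$ at which some routing algorithm has $D\le q/\beta$.

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $\Theta(\cdot)$ hides only such constants. For a random variable $X$, we write $\|X\|_p=(\E|X|^p)^{1/p}$.

\section{Delay-Throughput Tradeoff and Delay-Constrained Capacity}\label{sec:main}

We first state the tradeoff and prove its necessity and sufficiency. We then derive the delay-constrained capacity and turn to specific traffic patterns.

\subsection{Delay-Throughput Tradeoff}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n\ge3$, $\beta>0$, all permutations $\varphi$ without fixed points and all $\rho\in[1/2,1)$, the minimum delay over causal routing algorithms without coding satisfies
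\begin{equation}\label{eqn:main}
\frac c\beta\left(\log\frac1{1-\rho}+\frac{\kappa^2+1/n}{1-\rho}\right)\le D^*\le\frac C\beta\left(\log\frac1{1-\rho}+\frac{\kappa^2+1/n}{1-\rho}\right).
\end{equation}
The upper bound is attained by a centralized algorithm that uses at most two hops and one copy per packet.
\end{theorem}

In the proof we take $2/\beta$ as the unit of time. Every link then has rate $1$, and $\lambda=(1-\epsilon)n/2$ with $0<\epsilon\le1/2$. As $n\lambda$ lies between $n^2/4$ and $n^2/2$, we must show that the least possible $\bar B$ is $\Theta(n^2(\Lambda+\omega/\epsilon))$. This is the content of Lemmas~\ref{lem:necessity} and~\ref{lem:sufficiency}.

Both lemmas rest on the following structure. The links $(i,\varphi(i))$ are called \emph{direct}, and $\cE$ is the set of the other $n(n-2)$ links. Every node has $n-2$ outgoing and $n-2$ incoming links in $\cE$. Define permutations of $\cE$ by
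\[
\sigma(i,k)=(k,\varphi(i)),\qquad \tau(i,k)=\sigma^2(i,k)=(\varphi(i),\varphi(k)).
\]
A packet that is delivered in two hops uses a link $e\in\cE$ and then $\sigma e$. We call the orbits of $\sigma$ \emph{rings} and write $e^-=\sigma^{-1}e$. The $\tau$-orbit of $e=(i,k)$ has
\[
L_e=\lcm(a_i,a_k)
\]
links, and $L_e$ is constant on each ring. The ring through $e$ has $2L_e$ links if its length is even, and $L_e$ links if its length is odd.

\subsubsection{Proof of Necessity}

We use two probabilistic facts. First, if $X,X'$ are independent Poisson variables with common mean $x\ge1$, then
\begin{equation}\label{eqn:poisson}
\E|X-X'|\ge c\sqrt x .
\end{equation}
This follows from H\"older's inequality, since $X-X'$ has second moment $2x$ and fourth moment $12x^2+2x$.

The second is the theorem of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT}: for $N$ red and $N$ blue independent uniform points in the unit square, with probability tending to one as $N\to\infty$, every perfect red-blue matching has total Euclidean length at least $c\sqrt{N\log N}$.

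We need this theorem for partial matchings. For finite red and blue sets in the square, let $\mathcal C$ be the minimum, over partial red-blue matchings, of the total length plus the number of unmatched points. For sets of equal size, $\mathcal C$ is the minimum length of a perfect matching, because the square has diameter less than $2$. Adding or deleting a point changes $\mathcal C$ by at most $1$, and a Poisson variable of mean $N$ differs from $\lfloor N\rfloor$ by at most $\sqrt N+1$ on average. Hence, for two independent homogeneous Poisson processes with $N$ points each on average,
\begin{equation}\label{eqn:akt}
\E\,\mathcal C\ge c_0\sqrt{N\log N}\qquad(N\ge N_0),
\end{equation}
where $c_0$ and $N_0$ are absolute constants.

\begin{lemma}\label{lem:necessity}
Under the assumptions of Theorem~\ref{thm:main}, every routing algorithm has $\bar B\ge cn^2(\Lambda+\omega/\epsilon)$.
\end{lemma}

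\begin{proof}
We may assume that $\bar B<\infty$. We let $T\to\infty$ along a sequence on which $\E B(T)\le\bar B+1$.

\emph{Step 1: $\bar B\ge n^2/64$.}
Call an undelivered packet \emph{light} if at most eight nodes have held it so far. Just before time $t$, at most $8B(t-)$ links lead from a holder of a light packet to the destination of that packet, and this set of links is determined by the past. The expected number of packets delivered in $[0,T]$ while light is therefore at most $8\int_0^T\E B(t)\,dt$. Every other delivered packet has used at least eight opportunities. Thus
\[
n\lambda T-\E B(T)\le8\int_0^T\E B(t)\,dt+\frac{n^2T}8 ,
\]
and the claim follows from $n\lambda\ge n^2/4$.

\emph{Step 2: few opportunities are wasted.}
For a packet delivered by time $T$, take its first reception at the destination, then the first reception at the sender of that transmission, and so on back to the source. This gives the \emph{path} of the packet. Paths are simple, and different packets use different opportunities. Call an opportunity in $[0,T]$ \emph{wasted} if it lies on no path of one or two hops.

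Let $X_1,X_2,X_3$ be the numbers of paths with one, two, and at least three hops, and let $X=X_1+X_2+X_3$. Let $N$ be the number of opportunities in $[0,T]$, of which $N_{\rm dir}$ are on direct links and $w$ are wasted. Since $X_1\le N_{\rm dir}$ and $3X_3\le w$,
\[
w=N-X_1-2X_2=N+X_1-2X+2X_3\le N+N_{\rm dir}-2X+\tfrac23w .
\]
Now $\E(N+N_{\rm dir})=n^2T$ and $2\E X=(1-\epsilon)n^2T-2\E B(T)$. Therefore $\E w\le3\epsilon n^2T+6\E B(T)$.

Fix $h>0$ and choose $s$ uniformly in $[0,T-h]$, independently of everything else. We call $(s,s+h]$ the \emph{window} and let $w_h$ be the number of wasted opportunities in it. As $T\to\infty$,
\begin{equation}\label{eqn:window}
\E w_h\le3\epsilon n^2h+o(1),\qquad \sup_{0\le u\le h}\E B(s+u)\le\bar B+o(1).
\end{equation}

\emph{Step 3: $\bar B\ge cn/\epsilon$.}
Let the location of a backlogged packet be the last node of its path that it has reached, or its source if it is not delivered by $T$. Let $z_i(t)$ be the number of backlogged packets located at $i$ minus the number destined for $i$. Then $\sum_i|z_i(t)|\le2B(t)$. Counting events in the window, put
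\begin{align*}
\Gamma_i={}&\#\{\text{opportunities into }i\}+\#\{\text{arrivals of flow }i\}\\
&-\#\{\text{opportunities out of }i\}-\#\{\text{arrivals of flow }\varphi^{-1}(i)\}.
\end{align*}
If only the opportunities on paths were counted, $\Gamma_i$ would equal $z_i(s+h)-z_i(s)$. All other opportunities are wasted, so
\[
\sum_i|\Gamma_i|\le2B(s)+2B(s+h)+2w_h .
\]
Each $\Gamma_i$ is a difference of independent Poisson variables of mean $(n-1+\lambda)h\ge nh/2$. By~\eqref{eqn:poisson} and~\eqref{eqn:window}, there is an absolute $c_1>0$ with
\[
c_1n\sqrt{nh}\le4\bar B+6\epsilon n^2h\qquad\text{whenever }nh\ge2 .
\]
The choice $nh=(c_1/(12\epsilon))^2$ proves the claim. If this value is below $2$, then $1/\epsilon\le C$ and the claim follows from Step~1.

\emph{Step 4: $\bar B\ge cn^2\kappa^2/\epsilon$.}
If $\kappa<6/n$, this follows from Step~3, so let $\kappa\ge6/n$. Suppose that $e=(i,k)$ lies on a ring of odd length. Then $\sigma e=\tau^re$ for some $r$, which gives $k=\varphi^r(i)$ and $2r\equiv1\pmod{a_i}$. Thus $i$ determines $k$, and at most $n$ links lie on odd rings. Exactly $2n$ of the pairs in~\eqref{eqn:kappa} are outside $\cE$. Writing $2L_R$ for the length of an even ring $R$, we obtain
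\begin{equation}\label{eqn:even}
\sum_{R\text{ even}}\sqrt{L_R}=\frac12\sum_{R\text{ even}}\sum_{e\in R}L_e^{-1/2}\ge\frac{\kappa n^2-3n}2\ge\frac{\kappa n^2}4 .
\end{equation}
Give the links of each even ring $R$ alternating signs, and let $\Gamma_R$ be the signed number of opportunities on $R$ in the window. A two-hop path with both hops in the window contributes zero. A two-hop path with just one hop in the window belongs to a packet that is backlogged at time $s$ or $s+h$. Hence $\sum_R|\Gamma_R|\le B(s)+B(s+h)+w_h$. Each $\Gamma_R$ is a difference of independent Poisson variables of mean $L_Rh$. By~\eqref{eqn:poisson}, \eqref{eqn:window} and~\eqref{eqn:even}, there is an absolute $c_2>0$ with
\[
c_2\kappa n^2\sqrt h\le2\bar B+3\epsilon n^2h\qquad\text{whenever }h\ge1 .
\]
The choice $h=(c_2\kappa/(6\epsilon))^2$ proves the claim. If this value is below $1$, then $\kappa\le C\epsilon$ and the claim follows from Step~1.

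\emph{Step 5: $\bar B\ge cn^2\Lambda$.}
By Step~1 we may assume that $\epsilon$ is below a small absolute constant. By Step~4 and $\Lambda\le\epsilon^{-1/2}$ we may also assume that $\kappa\le\epsilon^{1/4}$. In particular $n\ge1/\kappa\ge8$. By Markov's inequality, at least $n^2/2-2n\ge n^2/4$ links of $\cE$ have $L_e\ge(2\kappa)^{-2}\ge\epsilon^{-1/2}/4$. Put $m=\lfloor\epsilon^{-1/2}/8\rfloor$. The rings of these links contain $J\ge n^2/(16m)$ disjoint \emph{blocks}, each made of $2m$ consecutive links.

Consider a block $e_1,\dots,e_{2m}$. Represent an opportunity on $e_{2j-1}$ or $e_{2j}$ at a time $t$ in the window by a point with ordinate $(t-s)/h$ and an independent uniform abscissa in $((j-1)/m,j/m)$. Color it red for $e_{2j-1}$ and blue for $e_{2j}$. The two colors form independent homogeneous Poisson processes in the unit square, each with $mh$ points on average.

Match two points if they are the hops of one two-hop path. Let $Q(t)$ be the number of two-hop packets that have both links in the block and are between their hops at time $t$. Each matched pair has horizontal distance at most $2/m$, and the vertical distances sum to at most $h^{-1}\int_s^{s+h}Q(t)\,dt$. An unmatched point is wasted, or lies on $e_1$ or $e_{2m}$, or belongs to a packet counted by $Q(s)$ or $Q(s+h)$. The horizontal distances and the points on $e_1,e_{2m}$ together contribute at most $4h$ to $\E\,\mathcal C$. The sum of $Q(t)$ over all blocks is at most $B(t)$. Summing over the blocks and using~\eqref{eqn:akt} and~\eqref{eqn:window}, we get, for $mh\ge N_0$,
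\[
Jc_0\sqrt{mh\log(mh)}\le4hJ+3\bar B+3\epsilon n^2h\le10hJ+3\bar B .
\]
The last inequality uses $\epsilon n^2\le16\epsilon mJ\le2J$. Take $h=(c_0/20)^2m\log m$. For small $\epsilon$ we have $h\ge1$ and $mh\ge N_0$, and the left side is at least $20hJ$. Hence $3\bar B\ge10hJ\ge cn^2\log m\ge cn^2\Lambda$.

Adding the bounds of Steps 3, 4 and 5 proves the lemma.
\end{proof}

\subsubsection{Proof of Sufficiency}

Each link of $\cE$ must divide its opportunities between first hops and second hops. The algorithm of~\cite{Chen} does this by coin flips. We instead compute a \emph{plan} for the cumulative number of first hops on each link. The plan spreads a local surplus or shortage of opportunities along the ring, while keeping the total service of each source steady. We prepare its construction with three lemmas.

From now on $s$ and $t$ are nonnegative integers, $\xi_e(t)=N_e(t)-t$, and $b=1/100$. For a process $x$ we write $\Delta x(t)=x(t)-x(t-1)$ and $x(s,t]=x(t)-x(s)$. For $\delta>0$ we define
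\[
\cS_\delta[x](t)=\max_{0\le s\le t}\{x(s)-\delta(t-s)\},\qquad
\cM_\delta[x](t)=\max_{0\le s\le t}\{|x(s,t]|-\delta(t-s)\}.
\]
The operator $\cS_\delta$ is increasing in $x$ and decreasing in $\delta$. It satisfies
\begin{equation}\label{eqn:sub}
x\le\cS_\delta[x],\qquad \cS_{\delta+\delta'}[x+x']\le\cS_\delta[x]+\cS_{\delta'}[x'],\qquad \cS_{\alpha\delta}[\alpha x]=\alpha\,\cS_\delta[x]\quad(\alpha>0).
\end{equation}

Let $x(0)=0$. The \emph{tracker} of $x$ at speeds $\delta(t)>0$ is the process $y$ with $y(0)=0$ for which $\Delta y(t)$ is the point of $[-\delta(t),\delta(t)]$ nearest to $x(t)-y(t-1)$. It satisfies
\begin{equation}\label{eqn:track}
|x(t)-y(t)|\le\max_{0\le s\le t}\Bigl\{|x(s,t]|-\sum_{s<r\le t}\delta(r)\Bigr\}.
\end{equation}
Indeed, if $x(t)>y(t)$ and $s$ is the last earlier time with $x(s)\le y(s)$, then $\Delta y(r)=\delta(r)$ for $s<r\le t$. The other case is symmetric.

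\begin{lemma}\label{lem:tools}
The following bounds hold for all $t$.
\begin{enumerate}
\item[(a)] Let $x$ be a linear combination of independent centered Poisson processes, with coefficients of absolute value at most $w$ and with $\operatorname{Var}x(1)\le v$. Then $\E\cM_\delta[x](t)\le\E\cS_\delta[\cM_\delta[x]](t)\le C(v/\delta+w)$.
\item[(b)] Let $R_e=\cM_b[\xi_e]$ and $\delta\le1/2$. Then $\E\cS_\delta[R_e](t)\le C\log(1/\delta)$.
\item[(c)] If $\|x(s)\|_8\le\alpha$ for all $s$, then $\E\cS_\delta[|x|](t)\le C(\alpha+\alpha^{8/7}\delta^{-1/7})$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), let $\vartheta=\min(\delta/v,1/w)$. Since $\exp(z)-1-z\le z^2$ for $|z|\le1$, the two sequences $\exp(\vartheta(\pm x(t-j,t]-\delta j))$, $0\le j\le t$, are supermartingales in $j$. The maximal inequality gives
\begin{equation}\label{eqn:tail}
\Pr\{\cM_\delta[x](t)>y\}\le2\exp(-\vartheta y).
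\end{equation}
For $r\le s\le t$ we have
\[
|x(r,s]|-\delta(t-r)\le\bigl(|x(r,t]|-\tfrac\delta2(t-r)\bigr)+\bigl(|x(s,t]|-\tfrac\delta2(t-s)\bigr).
\]
Thus $\cS_\delta[\cM_\delta[x]]\le2\cM_{\delta/2}[x]$, and (a) follows from~\eqref{eqn:tail} applied with $\delta/2$.

For (b), \eqref{eqn:tail} and a union bound give $\Pr\{\cS_\delta[R_e](t)>y\}\le\sum_{j\ge0}2\exp(-b(y+\delta j))\le C\delta^{-1}\exp(-by)$. For (c), the corresponding probability is at most $\sum_{j\ge0}\alpha^8(y+\delta j)^{-8}\le\alpha^8y^{-8}+\alpha^8\delta^{-1}y^{-7}$. In both cases we integrate the minimum of $1$ and the bound over $y>0$.
\end{proof}

The next lemma equalizes $m$ random walks on a line by means of flows of bounded rate.

\begin{lemma}\label{lem:balance}
Let $m=2^d$ with $d\ge1$, let $x_1,\dots,x_m$ be independent copies of $\xi_e$, and let $\bar x$ be their average. There are processes $f_0,\dots,f_m$, depending causally on $x_1,\dots,x_m$, with $f_j(0)=0$, $f_0=f_m=0$ and $|\Delta f_j|\le b$, such that the residuals $h_j=x_j-\bar x-f_j+f_{j-1}$ satisfy, for all $t$,
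\[
\frac1m\sum_{j=1}^m\E|h_j(t)|\le Cd,\qquad \max_j\|h_j(t)\|_8\le Cd^{3/2}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\theta=1/(2\sqrt d)$. We treat the dyadic intervals $I=(l,r]\subseteq(0,m]$ with $|I|\ge2$ from the largest to the smallest, so that $f_l$ and $f_r$ are already defined when $I$ is treated. Let $k$ be the midpoint of $I$, and put
\[
x_I=\frac12\Bigl(\sum_{l<j\le k}x_j-\sum_{k<j\le r}x_j\Bigr),\qquad
u_I=\frac{\Delta f_l+\Delta f_r}2,\qquad b_I=\theta\,(b-|u_I|).
\]
Let $g_I$ be the tracker of $x_I$ at speeds $b_I(t)$, and set $f_k=(f_l+f_r)/2+g_I$. In words, each scale may use a fraction $\theta$ of the rate left by the larger scales. By induction, $|u_I|<b$ and $|\Delta f_k|\le|u_I|+b_I<b$.

\emph{The speeds are rarely small.} The process $u_I$ is a function of the processes $x_J$ with $J\supsetneq I$. Exchanging the inputs in the two halves of $I$ preserves their joint law, fixes these $x_J$, and changes the sign of $x_I$. It therefore fixes $u_I$ and $b_I$ and changes the sign of $g_I$. Hence $(u_I(t),\Delta g_I(t))$ and $(u_I(t),-\Delta g_I(t))$ have the same law.

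Let $\psi(u)=(b-u)^{-32}+(b+u)^{-32}$. For $|z|\le1/2$ we have $\frac12((1+z)^{-32}+(1-z)^{-32})\le1+Cz^2$. Moreover $|\Delta g_I|\le\theta(b\pm u_I)$. The symmetry just proved and the convexity of $\psi$ give, at each time,
\[
\E\psi(\Delta f_k)\le(1+C\theta^2)\,\E\psi(u_I),\qquad
\E\psi(u_I)\le\max\{\E\psi(\Delta f_l),\E\psi(\Delta f_r)\}.
\]
There are $d$ scales, so $\E\psi(u_I)\le(1+C\theta^2)^d\psi(0)\le C$. Consequently
\begin{equation}\label{eqn:speed}
\|1/b_I(t)\|_{32}\le C\sqrt d\qquad(t\ge1).
\end{equation}

\emph{The tracking errors.} Fix $t$ and $I$, and let $h_I=x_I-g_I$. For integers $T\ge1$ put
\[
X_T=\max_{(t-T)^+\le s\le t}|x_I(s,t]|,\qquad V_T=\frac1T\sum_{t-T<s\le t}\frac1{b_I(s)}\quad(T\le t).
\]
The inequalities of Doob and Marcinkiewicz--Zygmund give $\|X_T\|_{48}\le C\sqrt{|I|T}$, and~\eqref{eqn:speed} gives $\|V_T\|_{32}\le C\sqrt d$. If $T<t-s\le2T$, then the sum of $b_I$ over $(s,t]$ is at least $T/V_T$, by the inequality between the arithmetic and harmonic means. Also, $y-z\le y^3/z^2$ for $y\ge0$ and $z>0$. With $T_0=|I|d$, inequality~\eqref{eqn:track} thus yields
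\[
|h_I(t)|\le X_{T_0}+\sum_{\substack{T\in\{T_0,2T_0,4T_0,\dots\}\\T<t}}\frac{X_{2T}^3V_T^2}{T^2}.
\]
By H\"older's inequality, $\|X_{2T}^3V_T^2\|_8\le\|X_{2T}\|_{48}^3\|V_T\|_{32}^2\le C(|I|T)^{3/2}d$. Summing the geometric series, we obtain
\begin{equation}\label{eqn:haar}
\|h_I(t)\|_8\le C\sqrt{|I|T_0}+C|I|^{3/2}d\,T_0^{-1/2}\le C|I|\sqrt d .
\end{equation}

\emph{The residuals.} By the definitions, $\sum_jh_j=0$ and $\frac12(\sum_{l<j\le k}h_j-\sum_{k<j\le r}h_j)=h_I$. Expansion in the Haar basis gives
\[
h_j=\sum_{I\ni j}\pm\frac{2h_I}{|I|},\qquad \sum_jh_j^2=\sum_I\frac{4h_I^2}{|I|}.
\]
The first identity and~\eqref{eqn:haar} give $\|h_j\|_8\le Cd^{3/2}$. The second gives $\sum_j\E h_j^2\le Cd\sum_I|I|=Cmd^2$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now apply Lemma~\ref{lem:balance} along the rings. The resulting flows would disturb the service of the sources, so we project them onto the circulations of the graph $\cE$. Let $m_e\ge2$ be the largest power of two that does not exceed $\min(L_e,n,1/\epsilon)$. Sums over $k$ of quantities indexed by $(i,k)$ run over $(i,k)\in\cE$.

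\begin{lemma}\label{lem:decomp}
There are processes $U_e,K_e,\zeta_e$ $(e\in\cE)$, which vanish at time $0$ and depend causally on $\xi$, such that
\begin{equation}\label{eqn:decomp}
\xi_e=U_e+U_{e^-}+K_e+\zeta_e
\end{equation}
and the following hold.
\begin{enumerate}
\item[(i)] $|\Delta U_e|\le6b$, and $\sum_kU_{(i,k)}=0$ for every node $i$.
\item[(ii)] $\zeta_e$ is a fixed linear combination of the $\xi_{e'}$ whose squared coefficients sum to at most $C/m_e$.
\item[(iii)] For all $t$, $\sum_i\E\,\cS_{\epsilon n/10}\bigl[\sum_k|K_{(i,k)}|\bigr](t)\le Cn^2(\Lambda+\kappa^2/\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Balancing.} For each $e\in\cE$, apply Lemma~\ref{lem:balance} with $m=m_e$ to the inputs $x_j=\xi_{\tau^je}$. They are independent because $m\le L_e$. Denote the outputs by $f_j^e$ and $h_j^e$. Noting that $m$ is constant on each ring, set
\[
F_e=\frac1m\sum_{j=1}^mf_j^{\tau^{-j}e},\qquad H_e=\frac1m\sum_{j=1}^mh_j^{\tau^{-j}e},\qquad
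(\mathcal A\xi)_e=\frac1{m^2}\sum_{j,j'=1}^m\xi_{\tau^{j'-j}e}.
\]
Since $f_0=f_m=0$, we have $F_e-F_{\tau^{-1}e}=\frac1m\sum_j(f_j^{\tau^{-j}e}-f_{j-1}^{\tau^{-j}e})$. Therefore
\begin{equation}\label{eqn:ring}
\xi_e-(\mathcal A\xi)_e=F_e-F_{\tau^{-1}e}+H_e .
\end{equation}
As $\log_2m\le C\Lambda$, Lemma~\ref{lem:balance} also gives
\begin{equation}\label{eqn:H}
|\Delta F_e|\le b,\qquad \E|H_e(t)|\le C\Lambda,\qquad \|H_e(t)\|_8\le C\Lambda^{3/2}.
\end{equation}
On each $\tau$-orbit, $\mathcal A$ is a convex combination of shifts with entries at most $1/m$. So its Euclidean operator norm is at most $1$, and its row $e$ has Euclidean norm at most $m_e^{-1/2}$.

\emph{Projection.} Let $\partial$ be the incidence matrix of $\cE$: $(\partial x)_i$ is the sum of $x$ over the links out of $i$ minus its sum over the links into $i$. Let $\Sigma$ be the permutation matrix of $\varphi$. Removing the direct links from the complete directed graph gives
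\[
\partial\partial^{\mathsf T}=(2n-2)\Id+\Sigma+\Sigma^{\mathsf T}-2\mathbf 1\mathbf 1^{\mathsf T}.
\]
Define
\[
G=\bigl((2n-2)\Id+\Sigma+\Sigma^{\mathsf T}\bigr)^{-1},\quad
\bar G=\bigl((2n-2)\Id-\Sigma-\Sigma^{\mathsf T}\bigr)^{-1},\quad
\Pi=\Id-\partial^{\mathsf T}G\partial .
\]
The entries of $\partial x$ sum to zero, and so do those of $G\partial x$. Hence $\partial\partial^{\mathsf T}G\partial x=\partial x$, that is, $\partial\Pi=0$. Relabeling the nodes by $\varphi$ preserves $\cE$ and $\Sigma$, so $\Pi$ commutes with the shift by $\tau$.

Below, absolute values and inequalities for matrices and vectors are entrywise. The Neumann series shows that $|G|\le\bar G$, and that $\bar G$ is symmetric with row sums $1/(2n-4)$. The matrix $|\partial|$ has entries $0$ and $1$, row sums $2n-4$ and column sums $2$. It follows that
\begin{equation}\label{eqn:Pi}
|\Id-\Pi|\le|\partial|^{\mathsf T}\bar G|\partial|,
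\end{equation}
where the right side has row sums $2$ and entries at most $1/(n-2)$. We set
\[
U_e=(\Pi F)_e-(\Pi F)_{e^-},\qquad K=\Pi H,\qquad \zeta=\mathcal A\xi+(\Id-\Pi)(\Id-\mathcal A)\xi .
\]
Then $U_e+U_{e^-}=(\Pi F)_e-(\Pi F)_{\tau^{-1}e}$, and applying $\Pi$ to~\eqref{eqn:ring} gives~\eqref{eqn:decomp}.

\emph{Proof of (i) and (ii).} By~\eqref{eqn:H} and~\eqref{eqn:Pi}, $|\Delta(\Pi F)_e|\le3b$, so $|\Delta U_e|\le6b$. As $e$ runs over the links out of $i$, the link $e^-$ runs over the links into $i$. Hence $\sum_kU_{(i,k)}=(\partial\Pi F)_i=0$. By~\eqref{eqn:Pi}, the coefficient vector of $\zeta_e$ has Euclidean norm at most $m_e^{-1/2}+2\sqrt{2/(n-2)}$. This is at most $Cm_e^{-1/2}$ because $m_e\le n$.

\emph{Proof of (iii).} Let $\Phi=|\partial||H|$, so that $\Phi_j$ is the sum of $|H_e|$ over the links incident to node $j$. By~\eqref{eqn:Pi},
\[
\sum_k|K_{(i,k)}|\le(|\partial||K|)_i\le(\Xi\Phi)_i,\qquad \Xi=\Id+|\partial||\partial|^{\mathsf T}\bar G .
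\]
The matrix $\Xi$ is nonnegative, with all row and column sums equal to $3$. By~\eqref{eqn:sub}, the sum in (iii) is at most $3\sum_j\E\cS_{\epsilon n/30}[\Phi_j](t)$.

The process $H_e$ depends only on the inputs $\xi_{\tau^re}$ with $|r|<n$. Two links out of $j$ thus have disjoint sets of inputs, unless one is the image of the other under $\tau^r$ with $0<|r|<2n$ and $a_j\mid r$. A greedy coloring splits the links out of $j$ into at most $4n/a_j+1\le5n/a_j$ classes, within each of which the $H_e$ are independent. The same holds for the links into $j$. By~\eqref{eqn:H} and the Marcinkiewicz--Zygmund inequality, the centered sum of $|H_e(t)|$ over a class of size $p$ has $L^8$ norm at most $C\sqrt p\,\Lambda^{3/2}$. Summing over the classes with the Cauchy--Schwarz inequality, we find
\[
\|\Phi_j(t)-\E\Phi_j(t)\|_8\le Cna_j^{-1/2}\Lambda^{3/2},\qquad \E\Phi_j(t)\le Cn\Lambda .
\]
Lemma~\ref{lem:tools}(c), applied to $(\Phi_j-\E\Phi_j)/n$, now gives
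\[
\E\cS_{\epsilon n/30}[\Phi_j](t)\le Cn\Lambda+Cna_j^{-1/2}\bigl(\Lambda^{3/2}+\Lambda^{12/7}\epsilon^{-1/7}\bigr)\le Cn\bigl(\Lambda+a_j^{-1/2}\epsilon^{-1/4}\bigr).
\]
Finally, let $\nu=\frac1n\sum_ja_j^{-1/2}$. From $\lcm(a_i,a_k)\le a_ia_k$ we get $\nu^2\le\kappa$. Hence $\nu\epsilon^{-1/4}\le1+\nu^4/\epsilon\le1+\kappa^2/\epsilon$. Summing over $j$ and using $\Lambda\ge\log2$ proves (iii).
\end{proof}

We can now define the plan. Each link receives a margin $\eta_e$, which is larger on short rings, and a base rate $p_e$. For $e=(i,k)\in\cE$, let
\[
\eta_e=\frac b2\Bigl(\epsilon+\min\Bigl\{1,\frac{\epsilon}{\kappa\sqrt{L_e}}\Bigr\}\Bigr),\qquad
\gamma_i=\sum_{k'}\eta_{(i,k')},\qquad
p_e=\frac12-\eta_e+\frac2n(\gamma_i-\gamma_k).
\]
Then $b\epsilon/2\le\eta_e\le b$, $\sum_e\eta_e\le b\epsilon n^2$ and $|p_e-\frac12|\le3b$. The margins are constant on rings, so $\gamma_{\varphi(i)}=\gamma_i$. Since $e^-=(\varphi^{-1}(k),i)$, a direct computation gives
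\begin{align}
p_e+p_{e^-}&=1-2\eta_e,\label{eqn:p1}\\
1+\sum_kp_{(i,k)}&=\frac n2+\gamma_i-\frac2n\sum_e\eta_e\ \ge\ \lambda+\gamma_i+0.48\,\epsilon n .\label{eqn:p2}
\end{align}
Moreover, $1/m_e\le2(1/L_e+1/n+\epsilon)$ and $1/(L_e\eta_e)\le C(1+\kappa L_e^{-1/2}/\epsilon)$. Hence
\begin{equation}\label{eqn:margin}
\sum_{e\in\cE}\frac1{m_e\eta_e}\le Cn^2\Bigl(1+\frac\omega\epsilon\Bigr).
\end{equation}

Let $W_e$ be the tracker of $\zeta_e$ at constant speed $\eta_e$, and let $\hat\xi_e$ be the tracker of $\xi_e$ at constant speed $b$. The plan is
\begin{equation}\label{eqn:plan}
P_e(t)=p_et+U_e(t)+|Y_e(t)|,\qquad Y_e=\hat\xi_e-U_e-U_{e^-}-W_e .
\end{equation}
The term $|Y_e|$ brings first hops forward, so that few opportunities are spent on an empty relay queue. We have $|\Delta Y_e|\le14b$, and so $|\Delta P_e-\frac12|\le23b<\frac14$.

Algorithm~\ref{alg:routing} carries out the plan by means of tokens. Each node keeps one source queue, and one relay queue for each of its outgoing links in $\cE$. All queues are first-in-first-out. A packet becomes \emph{eligible} at the first integer time after it joins its current queue.

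\begin{algorithm}[ht]
\caption{Planned two-hop routing.}\label{alg:routing}
\begin{algorithmic}[1]
\STATE At each integer time $t\ge1$, give each link $e\in\cE$ a further $\lfloor P_e(t)\rfloor-\lfloor P_e(t-1)\rfloor$ tokens.
\STATE At an opportunity on a link $e=(i,k)$:
\IF{$k=\varphi(i)$}
\STATE node $i$ sends an eligible packet from its source queue, if there is one;
\ELSIF{$e$ has a token}
\STATE one token is removed, and $i$ sends an eligible packet from its source queue, if there is one;
\ELSE
\STATE node $i$ sends an eligible packet from its relay queue for destination $k$, if there is one.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sufficiency}
Under the assumptions of Theorem~\ref{thm:main}, Algorithm~\ref{alg:routing} keeps the expected backlog below $Cn^2(\Lambda+\omega/\epsilon)$ at all times.
\end{lemma}

\begin{proof}
\emph{The processes $Y_e$.} Let $Z_e=\cM_{\eta_e}[\zeta_e]$, and recall that $R_e=\cM_b[\xi_e]$ has $\E R_e(t)\le C$. By~\eqref{eqn:decomp}, $Y_e=K_e+(\zeta_e-W_e)-(\xi_e-\hat\xi_e)$. So~\eqref{eqn:track} gives $|Y_e|\le|K_e|+Z_e+R_e$. By~\eqref{eqn:sub},
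\[
\Psi_i:=\cS_{\gamma_i+\epsilon n/5}\Bigl[\sum_k|Y_{(i,k)}|\Bigr]
\le\cS_{\epsilon n/10}\Bigl[\sum_k|K_{(i,k)}|\Bigr]+\sum_k\cS_{\eta_{(i,k)}}[Z_{(i,k)}]+\sum_k\cS_{\epsilon/10}[R_{(i,k)}].
\]
Lemma~\ref{lem:tools}(a) and Lemma~\ref{lem:decomp}(ii) give $\E\cS_{\eta_e}[Z_e](t)\le C(1+1/(m_e\eta_e))$. Together with~\eqref{eqn:margin}, Lemma~\ref{lem:decomp}(iii) and Lemma~\ref{lem:tools}(b), this yields
\begin{equation}\label{eqn:Psi}
\sum_e\E|Y_e(t)|\le\sum_i\E\Psi_i(t)\le Cn^2(\Lambda+\omega/\epsilon).
\end{equation}

\emph{A queueing inequality.} Consider an initially empty queue that receives at most $\Delta A(t)$ items in $(t-1,t]$, and is offered $\Delta O(t)$ services in that interval for the items present at time $t-1$. Its length obeys $Q(t)\le(Q(t-1)-\Delta O(t))^++\Delta A(t)$. By induction, for $t\ge1$,
\begin{equation}\label{eqn:lindley}
Q(t)\le\max_{1\le s\le t}\{A(s-1,t]-O(s,t]\}.
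\end{equation}

\emph{Tokens.} Apply~\eqref{eqn:lindley} to the tokens of $e$, with $A=\lfloor P_e\rfloor$ and $O=N_e$. Since $\Delta P_e\le3/4$, the number of unused tokens at time $t$ is at most $\max_s\{2-\frac14(t-s)-\xi_e(s,t]\}\le2+R_e(t)$. The number $\tilde P_e(t)$ of tokens removed by time $t$ therefore satisfies
\begin{equation}\label{eqn:token}
P_e(t)-3-R_e(t)\le\tilde P_e(t)\le P_e(t).
\end{equation}

\emph{Relay queues.} Let $Q_e$ be the length of the relay queue served by $e$. This queue receives a packet only when a token of $e^-$ is removed, and its offered service is $N_e-\tilde P_e$. By~\eqref{eqn:lindley} and~\eqref{eqn:token},
\[
Q_e(t)\le7+\max_{1\le s\le t}\bigl\{(P_{e^-}+P_e-N_e)(s,t]+R_{e^-}(s-1)+R_e(s)\bigr\}.
\]
By~\eqref{eqn:p1} and~\eqref{eqn:plan}, at every time $t$,
\[
P_{e^-}+P_e-N_e=-2\eta_et-W_e+\bigl(|Y_{e^-}|+|Y_e|-Y_e\bigr)-(\xi_e-\hat\xi_e).
\]
Here $|\Delta W_e|\le\eta_e$, the first bracket is nonnegative, and $|\xi_e-\hat\xi_e|\le R_e$. Thus
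\[
Q_e(t)\le7+|Y_{e^-}(t)|+2|Y_e(t)|+R_e(t)+\max_{1\le s\le t}\{R_{e^-}(s-1)+2R_e(s)-\eta_e(t-s)\}.
\]
The maximum is at most $\cS_{\eta_e/3}[R_{e^-}](t-1)+2\cS_{\eta_e/3}[R_e](t)$. Its mean is at most $C\Lambda$, by Lemma~\ref{lem:tools}(b) and $\eta_e\ge b\epsilon/2$. With~\eqref{eqn:Psi}, we conclude that $\sum_e\E Q_e(t)\le Cn^2(\Lambda+\omega/\epsilon)$.

\emph{Source queues.} Let $S_i$ be the length of the source queue of node $i$. Its offered service is $O_i=N_{(i,\varphi(i))}+\sum_k\tilde P_{(i,k)}$. By~\eqref{eqn:token}, \eqref{eqn:plan}, \eqref{eqn:p2} and $\sum_kU_{(i,k)}=0$,
\[
O_i(s,t]\ge(\lambda+\gamma_i+0.48\,\epsilon n)(t-s)+\xi_{(i,\varphi(i))}(s,t]-\sum_k|Y_{(i,k)}(s)|-\sum_k\bigl(3+R_{(i,k)}(t)\bigr).
\]
Let $\tilde A_i(t)=A_i(t)-\lambda t$. We insert the last bound in~\eqref{eqn:lindley} and split the drift, using $0.48>\frac18+\frac18+\frac15$. This gives
\[
S_i(t)\le4n+\sum_kR_{(i,k)}(t)+\cM_{\epsilon n/8}[\tilde A_i](t)+\cM_{\epsilon n/8}[\xi_{(i,\varphi(i))}](t)+\Psi_i(t).
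\]
By Lemma~\ref{lem:tools}(a), the two terms with $\cM$ have mean at most $C/\epsilon$. Since $n/\epsilon\le n^2\omega/\epsilon$, inequality~\eqref{eqn:Psi} gives $\sum_i\E S_i(t)\le Cn^2(\Lambda+\omega/\epsilon)$.

The backlog equals $\sum_iS_i+\sum_eQ_e$, so the lemma holds at integer times. Between two integer times the backlog grows by at most the number of arrivals, whose mean is at most $n^2/2$.
\end{proof}

Lemmas~\ref{lem:necessity} and~\ref{lem:sufficiency} prove Theorem~\ref{thm:main}. We now return to the original unit of time.

\subsection{Delay-Constrained Throughput Capacity}

Theorem~\ref{thm:main} shows how fast the capacity $n\beta/4$ is approached when a delay constraint is relaxed.

\begin{theorem}\label{thm:capacity}
There are absolute constants $c,C,q_0>0$ such that, for all $n\ge3$, $\beta>0$, all $\varphi$ without fixed points and all $q\ge q_0$, the capacity of causal routing without coding under the constraint $D\le q/\beta$ satisfies
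\[
\frac{n\beta}4\Bigl[1-C\Bigl(\exp(-cq)+\frac\omega q\Bigr)\Bigr]\le\mu_q\le\frac{n\beta}4\Bigl[1-c\Bigl(\exp(-Cq)+\frac\omega q\Bigr)\Bigr].
\]
\end{theorem}

\begin{proof}
Let $c_*$ and $C_*$ be the constants of Theorem~\ref{thm:main}. Take $\epsilon=\exp(-q/(2C_*))+2C_*\omega/q$. Since $\omega\le1$, we have $\epsilon\le1/2$ if $q_0$ is large. At this load, Algorithm~\ref{alg:routing} has $\beta D\le C_*(\Lambda+\omega/\epsilon)\le q$. This proves the first inequality, and shows that only loads in $[1/2,1)$ matter for $\mu_q$.

Conversely, if such a load admits $D\le q/\beta$, then $\Lambda\le q/c_*$ and $\omega/\epsilon\le q/c_*$. Hence $\epsilon\ge\frac12(\exp(-q/c_*)+c_*\omega/q)$, which proves the second inequality.
\end{proof}

\subsection{Case Studies under Random and Structured Traffic}

\emph{Random traffic:} We first match sources and destinations at random, as in~\cite{Chen}. The permutation is drawn once and is known to the algorithm.

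\begin{corollary}\label{cor:random}
Let $\varphi$ be uniform among the permutations without fixed points. With probability $1-O((\log n)^3/n)$, simultaneously for all $\rho\in[1/2,1)$,
\[
D^*=\Theta\left(\frac1\beta\Bigl(\log\frac1{1-\rho}+\frac1{n(1-\rho)}\Bigr)\right).
\]
The mean of $D^*$ over $\varphi$ has the same order.
\end{corollary}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
n^2\kappa^2\le\sum_{i,k}\frac1{\lcm(a_i,a_k)}=n+X,
\]
where $X$ is the sum, over ordered pairs of distinct cycles, of the greatest common divisor of their lengths. In a uniform permutation, the expected number of ordered pairs of distinct cycles of lengths $a$ and $a'$ is $1/(aa')$ if $a+a'\le n$, and zero otherwise. Such a permutation has no fixed point with probability at least $1/3$. Writing $a=gj$ and $a'=gj'$ with $g=\gcd(a,a')$, we get
\[
\E X\le3\sum_{a,a'\le n}\frac{\gcd(a,a')}{aa'}\le3\sum_{g,j,j'\le n}\frac1{gjj'}\le3(1+\log n)^3 .
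\]
Thus $\E\omega=\Theta(1/n)$. By Markov's inequality, $X\le n$ with the stated probability, and then $1/n\le\omega\le3/n$. Theorem~\ref{thm:main} gives both assertions.
\end{proof}

\emph{Cycles of equal length:} If all cycles have length $a$, then $\kappa^2=1/a$ and $\omega=\Theta(1/a)$. The case $a=2$ is paired traffic, in which two nodes exchange packets with each other.

\emph{Mixed traffic:} Suppose that a fraction $\alpha$ of the nodes are paired, and that the other $\ell$ nodes form one cycle. At most $2n\ell$ terms of~\eqref{eqn:kappa} involve this cycle, and each is at most $\ell^{-1/2}$. Hence $0\le\kappa-\alpha^2/\sqrt2\le2n^{-1/2}$, and $\omega=\Theta(\alpha^4+1/n)$.

\section{Comparison and Discussions}\label{sec:discussion}

Table~\ref{tab:orders} sets the case studies against the earlier bounds. Its entries follow from the proofs above. No simulation is involved, and we have not optimized the constants, which are large.

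\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $0<\epsilon\le1/2$ & $\epsilon=1/n$ & $\epsilon=1/n^2$\\
\hline
Lower bound of~\cite{Chen} & $1$ & $1$ & $1$\\
Upper bound of~\cite{Chen} & $1/\epsilon$ & $n$ & $n^2$\\
\hline
Optimum, paired traffic & $1/\epsilon$ & $n$ & $n^2$\\
Optimum, cycles of length $\sqrt n$ & $\log(1/\epsilon)+1/(\epsilon\sqrt n)$ & $\sqrt n$ & $n^{3/2}$\\
Optimum, one cycle or random traffic & $\log(1/\epsilon)+1/(\epsilon n)$ & $\log n$ & $n$\\
\hline
\end{tabular}
\caption{Order of the delay, in units of $1/\beta$, at load $1-\epsilon$.}\label{tab:orders}
\end{table}

For $\rho\ge1/2$, the coin-flipping algorithm of~\cite{Chen} is order-optimal under paired traffic. Under random traffic it exceeds the optimum by a factor of order $n$ once $\epsilon\le1/(n\log n)$. The difference comes from the rings. On a short ring, a surplus of opportunities on alternate links must be absorbed by a few queues or wasted. On a long ring it can be shared among many queues, and the logarithmic term is the cost of moving it there at a bounded rate.

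\section{Conclusions}\label{sec:conclusion}

We have determined, up to absolute constants, the minimum mean delay of causal routing without coding in an ICMN with Poisson meetings, for every traffic permutation and every load in $[1/2,1)$. Its three terms come from fluctuations along the rings of links, from the total imbalance of each ring, and from the imbalance at each node. The permutation affects the order of the delay only through $\kappa$. The result also bounds the throughput that a mean delay constraint removes from the capacity $n\beta/4$.

Our algorithm needs the past meeting counts of the whole network, and we do not know whether local information suffices for the same delay. Coding, loads below $1/2$, sharp constants, and mobility models that are only approximately Poisson are not covered by our theorems.

\begin{thebibliography}{99}

\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol.~4, pp.~259--264, 1984.

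\bibitem{BWAR} M.~Alresaini, M.~Sathiamoorthy, B.~Krishnamachari and M.~J. Neely, ``Backpressure with adaptive redundancy (BWAR),'' arXiv:1108.4063, 2011.

\bibitem{BF} N.~Bansal and O.~N. Feldheim, ``The power of two choices in graphical allocation,'' in \emph{Proc. ACM STOC}, 2022.

\bibitem{Chen} Y.~Chen, Y.~Shen, J.~Zhu and X.~Jiang, ``Capacity and delay-throughput tradeoff in ICMNs with Poisson meeting process,'' arXiv:1310.8374, 2013.

\bibitem{Gamal} A.~El~Gamal, J.~Mammen, B.~Prabhakar and D.~Shah, ``Optimal throughput-delay scaling in wireless networks, Part~I: The fluid model,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{Groenevelt} R.~Groenevelt, P.~Nain and G.~Koole, ``The message delay in mobile ad hoc networks,'' \emph{Performance Evaluation}, vol.~62, 2005.

\bibitem{GT} M.~Grossglauser and D.~N.~C. Tse, ``Mobility increases the capacity of ad hoc wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~10, no.~4, 2002.

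\bibitem{Kanoria} Y.~Kanoria, ``Dynamic spatial matching,'' arXiv:2105.07329, 2021.

\bibitem{Kanoria2} Y.~Kanoria, ``Near-clairvoyant dynamic two-sided matching on the line,'' arXiv:2611.39087, 2026.

\bibitem{Kong} Z.~Kong, E.~M. Yeh and E.~Soljanin, ``Coding improves the throughput-delay trade-off in mobile wireless networks,'' arXiv:0908.4211, 2009.

\bibitem{Lin} X.~Lin and N.~B. Shroff, ``The fundamental capacity-delay tradeoff in large mobile ad hoc networks,'' in \emph{Proc. Med-Hoc-Net}, 2004.

\bibitem{NRS} Y.~Nazarathy, L.~Rojas-Nandayapa and T.~S. Salisbury, ``Non-existence of stabilizing policies for the critical push-pull network and generalizations,'' arXiv:1208.5872, 2012.

\bibitem{Neely} M.~J. Neely and E.~Modiano, ``Capacity and delay tradeoffs for ad hoc mobile networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

\bibitem{Talagrand} M.~Talagrand, \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

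\bibitem{Urgaonkar} R.~Urgaonkar and M.~J. Neely, ``Network capacity region and minimum energy function for a delay-tolerant mobile ad hoc network,'' arXiv:1101.1712, 2011.

\bibitem{Ying} L.~Ying, S.~Yang and R.~Srikant, ``Coding improves the optimal delay-throughput trade-offs in mobile ad-hoc networks: Two-dimensional i.i.d. mobility models,'' arXiv:cs/0611144, 2006.

\end{thebibliography}

\end{document}
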